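# The Hessian Spectrum Governs the Saddle Point Attack in Byzantine-Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a local minimum of a smooth non-convex function on $\mathbb R^d$ when every gradient carries an adversarial error of norm at most $\Delta$. Yin, Chen, Ramchandran and Bartlett reach a point whose smallest Hessian eigenvalue is at least $-\widetilde O(\Delta^{2/5}d^{1/5})$ in $\widetilde O(\Delta^{-2})$ iterations. Under the same assumptions, we replace the dimension by a weighted count of the small Hessian eigenvalues at the output. Our algorithm, *SpectralPGD*, takes $\widetilde O(\Delta^{-7/4})$ iterations, needs no knowledge of the spectrum, and bounds all eigenvalues at once. Its guarantee for the smallest one ranges from a dimension-free $O(\Delta^{1/2})$, when few directions have low curvature, to $O(\Delta^{1/2}d^{1/4})$ in the worst case. A lower bound shows that the guarantee is optimal up to logarithms spectrum by spectrum. For the smallest eigenvalue, a variant with polynomial query cost attains the threshold up to absolute constants.

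## 1 Introduction

In Byzantine-robust distributed learning, a master machine minimizes a population loss $F$ using gradients reported by workers, some of which lie. Robust aggregation limits the resulting gradient error to some level $\Delta$, but the adversary still chooses its direction. Yin et al. [1] pointed out that such an error can make a saddle point look like a local minimum, and called this the *saddle point attack*.

Their algorithm, ByzantinePGD, uses $\widetilde O(\Delta^{-2})$ iterations to find $\tilde w$ with

$$\|\nabla F(\tilde w)\|\le4\Delta,\qquad \lambda_{\min}(\nabla^2F(\tilde w))\ge-\widetilde O(\Delta^{2/5}d^{1/5})$$

[1, Theorem 3]. They proved a lower bound of order $\Delta^{1/2}$ on the curvature error and left the optimal rate open. Work on a closely related model [2, 3] gives the worst-case scale $\Delta^{1/2}d^{1/4}$, up to logarithms, for polynomially many queries. These results leave two questions.

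- **Which saddle points can be disguised?** A bound in terms of $d$ treats a saddle with one flat direction like a saddle with $d$ flat directions.
- **How much negative curvature can be hidden?** A bound on $\lambda_{\min}$ allows every eigenvalue to be as negative as the smallest.

### 1.1 Our Contributions

We answer both questions in terms of $\nu_H(s)$, the number of eigenvalues of a Hessian $H$ that are at most $s$. In the two informal statements, the smoothness constants and the initial gap are fixed.

**Theorem 1 (Informal; see Theorem 3).** *For any $b\ge1$, SpectralPGD uses $\widetilde O(e^b\Delta^{-7/4})$ iterations and outputs $\tilde w$ with $\|\nabla F(\tilde w)\|\le4\Delta$. For every $k$, the $k$-th smallest eigenvalue of $H=\nabla^2F(\tilde w)$ exceeds $-\gamma$ whenever*

$$\sqrt{\Delta}\int_\gamma^\infty\Big(1+\frac{\nu_H(s)}{k+b}\Big)^{1/4}\frac{ds}{s^2}\le c .$$

The dimension does not appear in this criterion. Even the crude bound $\nu_H\le d$ gives $\lambda_k(H)\gtrsim-\Delta^{1/2}(d/k)^{1/4}$ for all $k$.

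**Theorem 2 (Informal; see Theorems 4 and 5).** *Let the query budget $N$ exceed a fixed polynomial in the problem parameters, and let $\gamma\gtrsim\sqrt\Delta$. Whether curvature $-\gamma$ can be hidden in a given spectrum is decided by*

$$\sqrt{\Delta}\,\sup_{s\ge\gamma}\frac1s\Big(1+\frac{\nu_H(s)}{\log N}\Big)^{1/4}.$$

*The attack can be defeated when this is below one constant. It defeats every algorithm when this is above another.*

The main new tool is a negative curvature search that removes positive eigenvalues from the largest scale downward. Each removal shortens the search vector, which makes later finite differences more accurate.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_1(H)\le\dots\le\lambda_d(H)$ for the eigenvalues of a symmetric matrix. The letters $c,C$ denote positive absolute constants.

## 2 Related Work

| | Curvature error | Queries | Eigenvalues bounded |
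|---|---|---|---|
| Yin et al. [1] | $\widetilde O(\Delta^{2/5}d^{1/5})$ | $\widetilde O(\Delta^{-2})$ | smallest |
| Jin et al. [2] | $O(\Delta^{1/2}d^{1/4})$ | $\mathrm{poly}(d,1/\Delta)$ | smallest |
| Gong et al. [3] | $O(\Delta^{1/2}d^{1/4+a})$, $a>0$ | $\widetilde O(\Delta^{-2})$ | smallest |
| **This work** | set by the spectrum, at most $O(\Delta^{1/2}(d/k)^{1/4})$ | $\widetilde O(\Delta^{-7/4})$ | every $\lambda_k$ |

*Table 1. Guarantees under bounded gradient error. In [2, 3] the oracle is itself the gradient of a smooth function.*

**Inexact oracles.** Besides [1], the closest works are [2, 3]. They identify $\epsilon/\sqrt d$, up to logarithms, as the worst-case error tolerance for finding an $(\epsilon,\sqrt\epsilon)$-second-order stationary point with polynomially many queries. The worst-case exponent $1/4$ is therefore theirs. Our contribution is the dependence on the spectrum, the index $k$ and the budget. Our lower bound adapts their hidden-direction construction to a prescribed spectrum. Adversarial errors in linear eigenvector iterations are studied in [4, 5].

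**Efficient first-order algorithms for escaping saddle points.** Several of our ingredients are borrowed.

- Bounding a stuck region by comparing two trajectories comes from [6], and was extended to adversarial errors in [1].
- Negative curvature search by gradient differences comes from Neon and Neon2 [7, 8]. The latter uses Chebyshev recursions.
- Our descent routine is an inexact version of the restarted, averaged heavy-ball methods of [9, 10]. Unit momentum and the trapezoid estimate follow [10].

With exact gradients, the rate $\epsilon^{-7/4}$ is attained in [9, 11] and is optimal in high dimension [12, 13].

**Byzantine-robust distributed learning.** Second-order guarantees are also known under other forms of access. Allen-Zhu et al. [14] use fresh stochastic gradients. Li et al. [15] obtain dimension-independent accuracy by robustly estimating full Hessians, with a sample size quadratic in $d$. We use only the aggregated gradient.

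## 3 Problem Setup

We work in the model of [1]. Each of $m$ workers holds $n$ independent samples, and an $\alpha$ fraction of the workers is Byzantine. The objective is $F(w)=\mathbb E f(w;z)$. In one iteration, the master broadcasts one point $w\in\mathbb R^d$ and aggregates the replies into $\hat g(w)$. One iteration is thus one query.

**Definition 1.** The aggregation is a *$\Delta$-inexact gradient oracle* if every reply satisfies $\|\hat g(w)-\nabla F(w)\|\le\Delta$. The error may depend on the entire past, but not on random numbers that the master has yet to draw.

**Assumption 1.** The gradient of $F$ is $L_F$-Lipschitz, its Hessian is $\rho_F$-Lipschitz, and $F^*=\inf F>-\infty$.

For a starting point $w_0$, put $F_0=F(w_0)$ and

$$\gamma_0=\sqrt{\rho_F\Delta},\qquad \kappa=L_F/\gamma_0,\qquad G=(F_0-F^*)\rho_F^{1/2}\Delta^{-3/2}.$$

**Definition 2.** For a symmetric matrix $H$, $\gamma>0$ and $q\ge1$, let

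$$\Phi_q(H,\gamma)=\gamma_0\int_\gamma^\infty\Big(1+\frac{\nu_H(s)}q\Big)^{1/4}\frac{ds}{s^2},\qquad 
\Psi_q(H,\gamma)=\gamma_0\sup_{s\ge\gamma}\frac1s\Big(1+\frac{\nu_H(s)}q\Big)^{1/4}.$$

These satisfy

$$\gamma_0/\gamma\le\Psi_q\le\Phi_q\le\big(1+\tfrac14\log(1+d)\big)\Psi_q. \tag{1}$$

The middle inequality follows from the monotonicity of $\nu_H$. For the last, split the integral at $\gamma(1+d)^{1/4}$. The part beyond that point contributes at most $\gamma_0/\gamma$.

## 4 Spectral Perturbed Gradient Descent

### 4.1 Algorithm

Replace $F$ by $F(\ell\,\cdot)/(\Delta\ell)$ with $\ell=\sqrt{\Delta/\rho_F}$. Then $\rho_F=\Delta=1$, $L_F=\kappa$ and $F_0-F^*=G$. **We use these units in this subsection and in all proofs.** Set

$$T=\lceil\sqrt{\kappa+2^{17}}\rceil,\qquad J=\lceil\log_2d\rceil+6.$$

At a base point $\tilde w$, define

$$\hat h(y)=\frac{\hat g(\tilde w+y)-\hat g(\tilde w-y)}2,\qquad 
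\mathcal H(x)=\sqrt{\|x\|}\;\hat h\Big(\frac x{\sqrt{\|x\|}}\Big),\qquad 
\mathcal H_1(x)=\|x\|\,\hat h\Big(\frac x{\|x\|}\Big).$$

The last two maps are defined to be $0$ at $0$. Both approximate $\nabla^2F(\tilde w)x$.

A *stage* with map $\mathcal B$, parameter $\Theta$ and starting vector $x_1$ computes

$$(t+1)x_{t+1}=2t\Big(x_t-\frac{\Theta}{T^2}\mathcal B(x_t)\Big)-(t-1)x_{t-1},\qquad 1\le t<T. \tag{2}$$

**Descend$(w)$.**
1. Set $y_0=w$ and $v_0=0$.
2. For $t=0,\dots,T-1$, set $v_{t+1}=v_t-\hat g(y_t)/(4T^2)$. If $\|v_{t+1}\|>5/(8T)$, return (*moved*, $y_t+v_{t+1}/2$). Otherwise set $y_{t+1}=y_t+v_{t+1}$.
3. Return (*stalled*, $\frac1T\sum_{t<T}y_t$).

**Probe$(\tilde w,\gamma,q)$.**
1. Draw $z\sim\mathcal N(0,I_d)$ and start from $z/\sqrt q$.
2. For $i=J,J-1,\dots,-J$, run a stage with $\mathcal B(x)=\mathcal H(x)+\gamma x$ and $\Theta_i=2^{16}/s_i$, where $s_i=2^{\max(i,-1)}\gamma$. Each stage starts at the last iterate of the preceding one. Stop if an iterate has norm above $16^J$.
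3. For each stage and each $a\in\{-1,\dots,J-1\}$, return as a *candidate* the first iterate of that stage with norm above $16^a$, if there is one.

**Refine$(\tilde w,x)$.** Run one stage from $x/\|x\|$ with $\mathcal B(y)=\mathcal H_1(y)+100y$ and $\Theta=1/8$. If $x_T\neq0$, put $v=x_T/\|x_T\|$. *Accept* $v$ if $\langle v,\hat h(v)\rangle\le-17$.

**SpectralPGD$(w_0,b,\delta)$.** Set $w=w_0$. For rounds $j=1,2,\dots$:
1. Call Descend$(w)$. If it moves, replace $w$ by the returned point and begin the next round. Otherwise call the returned point $\tilde w$.
2. For each $\gamma\in\{2^{41},2^{42},\dots,2^{41+J}\}$ and $q\in\{b,2b,\dots,2^Jb\}$, call Probe$(\tilde w,\gamma,q)$ independently $Q_j=\lceil8e^b\log(2j^2/\delta)\rceil$ times. Refine every candidate.
3. If some $v$ is accepted, choose its sign so that $\langle\hat g(w),v\rangle\le0$ and replace $w$ by $w+v$. Otherwise output $\tilde w$.

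The square root in $\mathcal H$ balances two errors. The component that Probe seeks has size about $1$. A difference step $h$ causes an oracle error $1/h$ and a Hessian error $h\|x\|$, and both equal $\sqrt{\|x\|}$ when $h=\|x\|^{-1/2}$. Once the eigenvalues above $s_i$ are removed, $\|x\|$ is roughly $\sqrt{\nu_H(s_i)/q}$. The accumulated error is then roughly $\sum_i(\nu_H(s_i)/q)^{1/4}/s_i$, which explains the form of $\Phi_q$.

### 4.2 Convergence Guarantees

**Theorem 3 (SpectralPGD).** *Let Assumption 1 hold and let $\hat g$ be a $\Delta$-inexact gradient oracle. For any $b\ge1$ and $\delta\in(0,1)$, SpectralPGD stops within*

$$Ce^b(1+G)\sqrt{1+\kappa}\,\log^4(2d)\,\log\frac{2+G}\delta \tag{3}$$

*iterations, and its output satisfies $\|\nabla F(\tilde w)\|\le4\Delta$. With probability at least $1-\delta$, the matrix $H=\nabla^2F(\tilde w)$ satisfies, for all $1\le k\le d$ and all $\gamma>0$,*

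$$\Phi_{k+b}(H,\gamma)\le c_0\quad\Longrightarrow\quad\lambda_k(H)>-\gamma. \tag{4}$$

*Here $c_0$ is an absolute constant.*

The proof is in Appendix A and gives the unoptimized value $c_0=2^{-43}$. The leading factor in (3) is $G\sqrt\kappa=(F_0-F^*)L_F^{1/2}\rho_F^{1/4}\Delta^{-7/4}$. Evaluating the integral gives the following cases.

**Observation 1.** *On the event (4):*

1. *(Any spectrum.) For every $k$, $\ \lambda_k(H)\ge-C\sqrt{\rho_F\Delta}\,\big(1+\frac d{k+b}\big)^{1/4}$.*
2. *(Few flat directions.) If $\nu_H(C\gamma_0d^{1/4})\le p$ with $p\ge1$, then $\lambda_1(H)\ge-C\sqrt{\rho_F\Delta}\,p^{1/4}$.*
3. *(Bounded spectral density.) If $\nu_H(s)\le p+ds/L_F$ for all $s>0$, with $p\ge1$, then*
$$\lambda_1(H)\ge-C\sqrt{\rho_F\Delta}\,p^{1/4}-C(\rho_F^2\Delta^2d/L_F)^{1/3}.$$

The curvature bound of [1, Theorem 3] is better than the trivial bound $-L_F$ only if $\Delta\sqrt d\le1$ and $\kappa\ge d^{1/4}$. In that range, case 1 with $b=1$ already lowers $(\Delta\sqrt d)^{2/5}\log(10/\Delta)$ to $(\Delta\sqrt d)^{1/2}$. It also lowers the factor $\kappa$ in the iteration count to $\sqrt\kappa\log^4(2d)$. Cases 2 and 3 can go below the worst-case scale of [2, 3] by a power of $d$.

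Next we show that the dependence on the spectrum is necessary.

**Theorem 4 (Lower bound for each spectrum).** *There is an absolute constant $C_0$ with the following property. Let $A\succeq\gamma_0I$, $\gamma\ge\gamma_0$, $1\le k\le d$ and $N\ge1$ satisfy*

$$\Psi_{k+\log N}(A,\gamma)\ge C_0 .$$

*Put $\Lambda=\max(\gamma,\|A\|)$. For every randomized algorithm making at most $N$ queries, there are a function $F$ and a $\Delta$-inexact oracle such that:*

- *$F$ is $C\Lambda$-smooth and $\rho_F$-Hessian Lipschitz, equals $\frac12w^\top Aw$ outside a ball, and has $F(0)-F^*\le C\Lambda^3/\rho_F^2$.*
- *With probability at least $0.9$, either the output has $\|\nabla F(\tilde w)\|>5\Delta$, or $H=\nabla^2F(\tilde w)$ satisfies $\lambda_k(H)\le-\gamma$ and $\nu_A\le\nu_H\le\nu_A+k$.*

The proof is in Appendix B. In the second alternative, the values of $\Psi_{k+\log N}$ at $H$ and at $A$ differ by a factor of at most $2^{1/4}$.

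Let $N_1$ be the bound (3) for $b=1$. A budget $N\ge N_1^2$ allows $b\ge\frac12\log N$. By (1), criterion (4) is then sharp for each spectrum up to a factor $O(\log 2d)$. Taking $A=\gamma I$ shows that Observation 1.1 is sharp up to an absolute constant whenever $k+\log N\le d/C_0^4$.

For the smallest eigenvalue, more queries remove the remaining logarithm.

**Theorem 5 (Sharp threshold).** *Under the hypotheses of Theorem 3, there is an algorithm making at most $\big(2e^bd(1+\kappa)(1+G)/\delta\big)^C$ queries whose output satisfies $\|\nabla F(\tilde w)\|\le4\Delta$. With probability at least $1-\delta$, the matrix $H=\nabla^2F(\tilde w)$ satisfies, for all $\gamma>0$,*

$$\Psi_b(H,\gamma)\le1/216\quad\Longrightarrow\quad\lambda_1(H)>-\gamma .$$

The proof is in Appendix C. Once $N$ exceeds a fixed polynomial, we may take $b\ge c\log N$, so Theorems 4 and 5 match up to absolute constants. Theorem 5 bounds queries only. We do not claim that its master computation takes polynomial time.

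## 5 Robust Estimation of Gradients

Statistical bounds on $\Delta$ hold on bounded sets, so we need to locate the queries. The following is proved at the end of Appendix A.

**Proposition 1.** *All queries of SpectralPGD lie in the ball around $w_0$ of diameter $D=16(F_0-F^*)/\Delta+Cd^2\sqrt{\Delta/\rho_F}$. Theorem 3 requires the oracle to be accurate only on this ball.*

Suppose that each $f(\cdot;z)$ is $L$-smooth, that $\nabla f(w;z)$ is $\zeta$-sub-Gaussian with covariance at most $\sigma^2I$, and that $\alpha\le1/4$. By [1, Theorem 5] and its proof, with probability at least $1-2(1+nmDL)^{-d}$, iterative filtering has error at most

$$C\Big((\sigma+\zeta)\sqrt{\frac\alpha n}+\zeta\sqrt{\frac d{nm}}\Big)\sqrt{\log(1+nmDL)}$$

throughout this ball. Theorem 3 applies to any $\Delta$ that is at least this quantity.

Fix the scale parameters and write $\mathcal E=\alpha/n+d/(nm)$. The gradient guarantee is $\widetilde O(\mathcal E^{1/2})$, as in [1]. The curvature error $\widetilde O((d\mathcal E)^{1/5})$ of [1] becomes $\widetilde O((d\mathcal E/k)^{1/4})$ for the $k$-th eigenvalue. Under the condition of Observation 1.2, it becomes $\widetilde O((p\mathcal E)^{1/4})$ for the smallest one.

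## 6 Conclusion

The power of the saddle point attack is set by the number of small Hessian eigenvalues at each scale, and an accelerated gradient method can adapt to these numbers. We do not know whether the criterion of Theorem 5 can be reached at the cost (3). Our lower bound concerns the oracle model, and does not settle the statistical second-order rate for a master that uses the individual workers' messages.

## References

[1] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. arXiv:1806.05358.

[2] C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. arXiv:1803.09357.

[3] W. Gong, C. Zhang, T. Li. Robustness of quantum algorithms for nonconvex optimization. arXiv:2212.02548.

[4] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. arXiv:1311.2495.

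[5] M.-F. Balcan, S. S. Du, Y. Wang, A. W. Yu. An improved gap-dependency analysis of the noisy power method. arXiv:1602.07046.

[6] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. ICML 2017.

[7] Y. Xu, R. Jin, T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. NeurIPS 2018.

[8] Z. Allen-Zhu, Y. Li. Neon2: finding local minima via first-order oracles. NeurIPS 2018.

[9] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. arXiv:2201.11411.

[10] N. Marumo, A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073.

[11] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Accelerated methods for non-convex optimization. arXiv:1611.00756.

[12] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

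[13] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

[14] Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. arXiv:2012.14368.

[15] S. Li, Y. Cheng, I. Diakonikolas, J. Diakonikolas, R. Ge, S. Wright. Robust second-order nonconvex optimization and its application to low rank matrix sensing. arXiv:2403.10547.

[16] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

# Appendix

## A Proof of Theorem 3

We state three lemmas, deduce the theorem, and then prove the lemmas. Throughout, $H=\nabla^2F(\tilde w)$.

**Lemma 1.** *If Descend$(w)$ moves to $w'$, then $F(w)-F(w')\ge\frac18\max\{\frac58,\|w'-w\|\}$. If it stalls at $\tilde w$, then $\|\tilde w-w\|\le\frac58$ and $\|\nabla F(\tilde w)\|\le4$.*

**Lemma 2.** *Suppose that $\lambda_k(H)\le-\gamma$, $b\le q\le\max(k,b)$ and $\Phi_q(H,\gamma)\le2^{-41}$. Let $\Pi$ be the spectral projector of $H$ for $(-\gamma/2,\infty)$. There is a set of draws $z$, of probability at least $e^{-b}/8$, on which Probe returns a candidate $x$ with $\|\Pi x\|\le\|x\|/2$, whatever the oracle errors are.*

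**Lemma 3.** *Given a candidate as in Lemma 2, Refine accepts. Every accepted unit vector satisfies $v^\top Hv\le-15$.*

**Iteration count.** Suppose $v$ is accepted. Lemmas 1 and 3 give $v^\top\nabla^2F(w)v\le-14$, and the choice of sign gives $\langle\nabla F(w),v\rangle\le1$. Hence

$$F(w+v)-F(w)\le1-7+\tfrac16<-5. \tag{5}$$

Every round but the last therefore decreases $F$ by at least $5/64$, so there are at most $1+13G$ rounds. Round $j$ makes $Q_j(J+1)^2$ probes. Each probe, with its refinements, uses $O(J^2)$ stages of $O(T)$ queries. This proves (3). The gradient bound is part of Lemma 1.

**Curvature.** Suppose that $\tilde w$ violates (4) for some $k,\gamma$, with $c_0=2^{-43}$. By (1), $\gamma\ge2^{43}$. Choose the largest grid values $\gamma'\le\gamma$ and $q\le\max(k,b)$. Then $q\ge(k+b)/4$.

Monotonicity of $\nu_H$ gives $\Phi_q(H,\gamma/2)\le2\Phi_q(H,\gamma)$. So if $\gamma'>\gamma/2$, then $\Phi_q(H,\gamma')\le2\sqrt2c_0\le2^{-41}$. Otherwise $\gamma'=2^{41+J}$, and $\Phi_q(H,\gamma')\le(1+d)^{1/4}/\gamma'\le2^{-41}$.

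Thus Lemmas 2 and 3 apply to $(\gamma',q)$. Conditionally on the past, round $j$ outputs this $\tilde w$ with probability at most $(1-e^{-b}/8)^{Q_j}\le\delta/(2j^2)$. Summing over $j$ proves the theorem. ∎

### A.1 Proof of Lemma 1

Suppose Descend stalls. All $y_t$, and hence $\tilde w$, are within $5/8$ of $w$. The average of the replies is $-4Tv_T$, of norm at most $5/2$. Expand each $\nabla F(y_t)$ at $\tilde w$ and average. The linear terms cancel, so

$$\|\nabla F(\tilde w)\|\le\frac52+1+\frac1{2T}\sum_{t<T}\|y_t-\tilde w\|^2\le\frac72+\frac12\Big(\frac58\Big)^2<4.$$

Here we used that the mean minimizes the sum of squared distances.

Suppose instead that it moves at step $\tau$, and put $a=T\|v_{\tau+1}\|$. Then $a\ge\max\{5/8,\|w'-w\|\}$. For $t<\tau$, the trapezoid rule gives

$$F(y_{t+1})-F(y_t)\le\tfrac12\langle\nabla F(y_t)+\nabla F(y_{t+1}),v_{t+1}\rangle+\tfrac1{12}\|v_{t+1}\|^3.$$

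Add these inequalities and use $\kappa$-smoothness for the last half step:

$$F(w')-F(w)\le\frac12\sum_{t=0}^\tau\langle\nabla F(y_t),v_t+v_{t+1}\rangle+\frac\kappa8\|v_{\tau+1}\|^2+\frac1{12}\sum_{t=1}^\tau\|v_t\|^3.$$

Replacing $\nabla F(y_t)$ by $\hat g(y_t)=4T^2(v_t-v_{t+1})$ changes the first term by at most $a$, and the result telescopes to $-2a^2$. The other terms are at most $a^2/8$ and $a/30$. The total is at most $a(-\frac{15}8\cdot\frac58+\frac{31}{30})\le-a/8$. ∎

### A.2 Auxiliary Results

Put $\phi(y)=\frac12(\nabla F(\tilde w+y)-\nabla F(\tilde w-y))-Hy$. This map is odd, and

$$\|D\phi(y)\|\le\|y\|,\qquad\|\phi(y)\|\le\tfrac12\|y\|^2,\qquad\|\hat h(y)-Hy-\phi(y)\|\le1. \tag{6}$$

Let $r(x)=\sqrt{\|x\|}\,\phi(x/\sqrt{\|x\|})$, with $r(0)=0$. This map is also odd. With $y=x/\sqrt{\|x\|}$ and $u=x/\|x\|$, its derivative is

$$Dr(x)=\frac{\phi(y)u^\top}{2\|y\|}+D\phi(y)\big(I-\tfrac12uu^\top\big).$$

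Consequently,

$$\|\mathcal H(x)-Hx-r(x)\|\le\|x\|^{1/2},\qquad\|r(x)\|\le\tfrac12\|x\|^{3/2},\qquad\|Dr(x)\|\le\tfrac54\|x\|^{1/2}. \tag{7}$$

The next lemma controls one stage. It needs neither a spectral gap nor a lower bound on the eigenvalues.

**Lemma 4.** *Let $B$ be symmetric with $\Theta B\preceq T^2I$. Let $P_-$ and $P_+$ be its spectral projectors for $(-\infty,0]$ and $(0,\infty)$. Suppose that (2) holds for $t<\tau\le T$ with $\mathcal B(x_t)=Bx_t+\xi_t$ and $\|\xi_t\|\le\bar\xi$. Put $E=\Theta\bar\xi/3$. For $t\le\tau$:*

*(a) $\|P_-x_t\|\le\|P_-x_\tau\|+E$.*

*(b) $\|Px_t\|\le\|Px_1\|+E$ for every spectral projector $P\preceq P_+$ of $B$.*

*If $\tau=T$, then also:*

*(c) $\|Px_T\|\le\|x_1\|/\sqrt{\Theta s}+E$, where $P$ is the spectral projector for $(s,\infty)$ and $s>0$.*

*(d) $x_T^\top Bx_T\le(\|x_1\|/\sqrt\Theta+\sqrt\Theta\,\bar\xi)^2$.*

*Proof.* Put $\eta=\Theta/T^2$, $M=I-\eta B$, $u_t=tx_t$ and $u_0=0$. Then

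$$u_{t+1}+u_{t-1}=2Mu_t-2\eta t\xi_t.$$

On the range of $P_-$ we have $M\succeq I$, so

$$\|P_-u_{t+1}\|+\|P_-u_{t-1}\|\ge2\|P_-u_t\|-2\eta t\bar\xi.$$

The sequence $a_t=\|P_-u_t\|+\eta\bar\xi(t^3-t)/3$ is therefore convex, with $a_0=0$. Hence $a_t/t$ is nondecreasing, which gives (a).

Let $U_j(\cos\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$ be the Chebyshev polynomials of the second kind. Solving the recursion gives

$$u_t=U_{t-1}(M)x_1-2\eta\sum_{i=1}^{t-1}i\,U_{t-1-i}(M)\xi_i.$$

For $0<\eta\lambda\le1$ we have $1-(1-\eta\lambda)^2\ge\eta\lambda$, and so

$$|U_j(1-\eta\lambda)|\le\min\{j+1,(\eta\lambda)^{-1/2}\}.$$

Together with $\sum_{i<t}i(t-i)=(t^3-t)/6$, this gives (b) and (c). It also gives $\|(BP_+)^{1/2}u_T\|\le\eta^{-1/2}(\|x_1\|+\eta T^2\bar\xi)$, which implies (d). ∎

An adaptive adversary makes the end of a run a multivalued function of its start. We handle this with a standard net argument and Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

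**Lemma 5.** *Let $\mathcal R\subset\mathbb R^d\times\mathbb R^p$ be nonempty with $\mathcal R=-\mathcal R$, and let $\tau>0$. Suppose $\|y-y'\|\le2\|x-x'\|+\tau$ for all $(x,y),(x',y')\in\mathcal R$. Then some odd $3$-Lipschitz map $\psi:\mathbb R^d\to\mathbb R^p$ satisfies $\|y-\psi(x)\|\le6\tau$ on $\mathcal R$.*

*Proof.* Take a maximal subset of $\mathcal R$ whose first coordinates are pairwise at least $\tau$ apart. It is the graph of a $3$-Lipschitz map, which we extend to $\psi_0$. Each $(x,y)\in\mathcal R$ has a pair $(x',y')$ in the subset with $\|x-x'\|<\tau$. Thus

$$\|y-\psi_0(x)\|\le\|y-y'\|+\|\psi_0(x')-\psi_0(x)\|\le6\tau.$$

By the symmetry of $\mathcal R$, the map $\psi(x)=\frac12(\psi_0(x)-\psi_0(-x))$ satisfies the same bound. ∎

### A.3 Proof of Lemma 2

Let $B=H+\gamma I$, with projectors $P_\pm$ as in Lemma 4. Then $P_-$ has rank at least $k$, and $\Pi$ is the projector of $B$ for $(\gamma/2,\infty)$. By (1), $\gamma\ge2^{41}$. Hence $\Theta_i(\kappa+\gamma)\le2^{17}(\kappa/\gamma+1)\le T^2$, and Lemma 4 applies to every stage.

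A *run* is any sequence that obeys the recursions of Probe with $\mathcal B(x)=Bx+r(x)+e$, for arbitrary errors $\|e\|\le\|x\|^{1/2}$. By (7), the actual iterates form a run until Probe stops. The zero sequence is a run, and the negative of a run is a run.

**Step 1: radii.** For $0\le i\le J$, put $\omega_i=(2^i+\nu_H(2^i\gamma)/q)^{1/2}$. Let $\bar\omega_i$ be the least power of $16$ that is at least $2^{12}\omega_i$. For integers $i\le J$, define

$$R_i=\max_{\max(i,0)\le l\le J}16^{i-l}\bar\omega_l.$$

These are powers of $16$ satisfying $R_{i-1}\ge R_i/16$ and $R_i\le2^{16+(J+1)/2}\le16^{J-1}$. For $i\le0$ we have $R_i=16^iR_0$, so $R_{i_*}=1/16$ for some $-J\le i_*<0$. We consider only stages $i\ge i_*$, where $R_i\ge1/16$.

Use $\Theta_i\le2^{16-i}/\gamma$ and $\sqrt{R_i}\le2^8\sum_{l=\max(i,0)}^J4^{i-l}\sqrt{\omega_l}$, and sum over $i$ first:

$$\varepsilon:=\sum_{i=i_*}^J\Theta_i\sqrt{R_i}\le2^{25}\sum_{l=0}^J\frac{2^{l/4}+(\nu_H(2^l\gamma)/q)^{1/4}}{2^l\gamma}.$$

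The terms with $2^{l/4}$ sum to at most $3/\gamma\le3\Phi_q$. The others sum to at most $2\Phi_q$, by comparison with the integrals over $[2^l\gamma,2^{l+1}\gamma]$. Thus $\varepsilon\le2^{28}\Phi_q\le2^{-13}$.

A run *exits* at the first iterate whose norm exceeds the radius $R_i$ of its stage. The starting vector of a stage counts as an iterate of that stage. A run *survives stage $i$* if it does not exit in stages $J,\dots,i$.

**Step 2: two surviving runs.** Take two runs that survive stage $i$, possibly with different errors. Let $\delta_{\rm in}$ be their initial difference and $\delta_{\rm out}$ their difference at the end of stage $i$. Let $D$ be the largest norm of their difference up to that time.

By (7), in stage $l\ge i$ the difference satisfies the hypothesis of Lemma 4 with $\bar\xi=3\sqrt{R_l}(D+1)$. As in the Lyapunov–Perron method, apply (b) forward from the start and (a) backward from the end. Every intermediate difference $\delta'$ then satisfies

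$$\|P_+\delta'\|\le\|P_+\delta_{\rm in}\|+\varepsilon(D+1),\qquad\|P_-\delta'\|\le2R_i+\varepsilon(D+1).$$

Adding these and maximizing gives

$$D\le2\|P_+\delta_{\rm in}\|+4R_i+4\varepsilon. \tag{8}$$

For $i\ge0$ we have $R_i\ge1$, and substituting (8) into the first inequality gives

$$\|P_+\delta_{\rm out}\|\le2\|\delta_{\rm in}\|+6\varepsilon R_i. \tag{9}$$

**Step 3: the stuck region.** Let $S$ be the set of $z$ such that some run from $z/\sqrt q$ survives stage $i_*$. It is compact, being a projection of a compact set of finite sequences.

If $z,z'\in S$ and $P_+z=P_+z'$, then (8) gives $\|z-z'\|\le\sqrt q/3$. So for fixed $P_+z$, the possible values of $P_-z$ lie in a ball of radius $\sqrt q/3$. Among balls of a given radius, the centered one has the largest Gaussian measure (Anderson's inequality). Therefore

$$\Pr(z\notin S)\ge\Pr(\chi_k^2>q/9)\ge e^{-b}/4. \tag{10}$$

To verify the last step when $q\le k$, use the Paley–Zygmund bound $(8/9)^2k/(k+2)>1/4$. Otherwise $q=b$, and we use $\Pr(\chi_1^2>a^2)\ge e^{-a^2}/\sqrt2$. This follows by inserting $(a+y)^2\le2a^2+2y^2$ into the Gaussian tail integral.

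**Step 4: the low eigenspaces carry little mass.** Let $\Pi_i$ be the projector of $B$ for $(\gamma/2,s_i]$. It is zero for $i<0$. For $i\ge0$, its rank $p_i$ is at most $\nu_H(2^i\gamma)$.

For $i\ge0$, let $\mathcal R_i$ consist of the pairs $(x_{\rm in},\Pi_ix_{\rm out})$ over all runs surviving stage $i$. Here $x_{\rm in}$ is the initial vector of the run and $x_{\rm out}$ ends stage $i$. This set is nonempty and symmetric. By (9) and Lemma 5, there is an odd $3$-Lipschitz map $\psi_i$ into the range of $\Pi_i$ such that all these runs satisfy

$$\|\Pi_ix_{\rm out}-\psi_i(x_{\rm in})\|\le36\varepsilon R_i. \tag{11}$$

The map $\psi_i$ depends on neither the draw nor the adversary.

We use two standard facts about an $a$-Lipschitz real function of a standard Gaussian vector. Its variance is at most $a^2$, and it exceeds its mean by $at$ with probability at most $e^{-t^2/2}$.

By oddness, each coordinate of $\psi_i(z/\sqrt q)$ has mean zero. Hence $\mathbb E\|\psi_i(z/\sqrt q)\|\le3\sqrt{p_i/q}$. Taking $t^2=8\cdot2^iq$, we get, except with probability $e^{-4\cdot2^iq}$,

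$$\|\psi_i(z/\sqrt q)\|\le3\sqrt{p_i/q}+3\sqrt{8\cdot2^i}\le9\omega_i. \tag{12}$$

Likewise, since $d\le2^J$, except with probability $e^{-4\cdot2^Jq}$,

$$\|z/\sqrt q\|\le4\omega_J\le R_J/4. \tag{13}$$

Since $q\ge b\ge1$, these failure probabilities sum to at most $e^{-b}/8$. By (10), with probability at least $e^{-b}/8$ we have $z\notin S$, (13), and (12) for all $0\le i\le J$. Fix such a $z$ and any run from $z/\sqrt q$.

**Step 5: the exit iterate.** Before the exit, the perturbation in stage $i$ satisfies

$$\|r(x)+e\|\le\tfrac12R_i^{3/2}+R_i^{1/2}\le17R_i^{3/2}.$$

So Lemma 4 applies to the run itself with $E\le6\varepsilon R_i$.

Suppose the run survives stage $i$. Bound $\Pi_ix_{\rm out}$ by (11) and (12), or by zero if $i<0$. Bound $(\Pi-\Pi_i)x_{\rm out}$ by Lemma 4(c) with $\Theta_is_i=2^{16}$. This gives

$$\|\Pi x_{\rm out}\|\le(9\cdot2^{-12}+36\varepsilon+2^{-8}+6\varepsilon)R_i\le R_i/64\le R_{i-1}/4.$$

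With (13), it follows that each stage $i$, up to and including the exit stage, starts at a vector with $\|\Pi x_1\|\le R_i/4$.

Because $z\notin S$, the run exits in some stage $i\ge i_*$, at an iterate $x$. By Lemma 4(b),

$$\|\Pi x\|\le R_i/4+6\varepsilon R_i\le R_i/2<\|x\|/2.$$

Finally, $R_i=16^a$ with $-1\le a\le J-1$, and no earlier iterate has triggered the stopping rule. Thus $x$ is a candidate. ∎

### A.4 Proof of Lemma 3

By (6), $\|\mathcal H_1(y)-Hy\|\le\frac32\|y\|$. In particular, the test value is within $3/2$ of $v^\top Hv$. This proves the second claim.

For the first, apply Lemma 4 with $B=H+100I$ and $\Theta=1/8$. Since $\gamma/2\ge100$, we have $P_+\preceq\Pi$, so $\|P_+x_1\|\le1/2$. Let $D=\max_t\|x_t\|\ge1$. We may take $\bar\xi=3D/2$, so that $E=D/16$.

Parts (a) and (b) give $D\le\frac12+\|x_T\|+D/8$, and hence $\|x_T\|\ge3D/8$. Part (d) gives

$$x_T^\top Bx_T\le\Big(\sqrt8+\frac3{2\sqrt8}\Big)^2D^2\le81\|x_T\|^2.$$

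Thus $v^\top Hv\le-19$, and $v$ is accepted. ∎

### A.5 Proof of Proposition 1

By Lemma 1 and (5), each move of $w$ has length at most eight times the resulting decrease of $F$. Hence $\|w-w_0\|\le8G$ at all times. Descend queries within $5/8$ of $w$. Probe and Refine query within $4^J\le4^7d^2$ of $\tilde w$. These bounds on a query use only the accuracy of earlier replies, so by induction accuracy on the ball suffices. Undoing the normalization gives the claim. ∎

## B Proof of Theorem 4

The supremum defining $\Psi_{k+\log N}(A,\gamma)$ is attained at some $s\in[\gamma,\Lambda]$, and $s\ge1$. Let $V$ be the span of the eigenvectors of $A$ with eigenvalue at most $s$. Its dimension $p$ satisfies

$$p\ge(C_0^4s^4-1)(k+\log N). \tag{14}$$

Let $P$ be the projector onto a uniformly random $k$-dimensional subspace of $V$.

**The function.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put $f_P(w)=\|Pw\|^2\chi(\|w\|^2)$. By the product rule, there is an absolute constant $C_1\ge6$ such that $\|\nabla f_P(w)\|\le C_1\|Pw\|$, and the second and third derivatives of $f_P$ have operator norm at most $C_1$. Set $R=C_1s$ and

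$$F(w)=\tfrac12w^\top Aw-sR^2f_P(w/R).$$

This function is $(\|A\|+C_1s)$-smooth and $1$-Hessian Lipschitz, with $F(0)-F^*\le4sR^2$. Moreover,

$$\|\nabla F(w)-Aw\|\le R\|Pw\|\,\mathbf 1\{\|w\|\le2R\}. \tag{15}$$

The oracle returns $Aw$ when the left side of (15) is at most $1$, and returns $\nabla F(w)$ otherwise.

**The subspace stays hidden.** Fix the algorithm's random seed and run it against the oracle $w\mapsto Aw$. Its queries and its output form at most $N+1$ points that do not depend on $P$.

For fixed $w$, concentration on the sphere gives

$$\Pr\big(\|Pw\|>(\sqrt{k/p}+t)\|w\|\big)\le2e^{-cpt^2}.$$

By a union bound, with probability at least $0.9$ all of these points satisfy $\|Pw\|\le C_2\|w\|\sqrt{(k+\log N)/p}$, with $C_2$ absolute. By (14), the right side of (15) at these points is at most

$$2C_2C_1^2s^2\big/\sqrt{C_0^4s^4-1}\le1,$$

provided $C_0$ is large enough. By induction on the queries, the algorithm then has the same transcript and output against our oracle. Also $\|\nabla F(\tilde w)-A\tilde w\|\le1$.

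**The output.** If $\|\tilde w\|>R$, then $A\succeq I$ gives $\|\nabla F(\tilde w)\|>R-1\ge5$.

Otherwise $H=A-2sP$. On the $k$-dimensional range of $P$, its Rayleigh quotient is at most $-s$. Hence $\lambda_k(H)\le-\gamma$. Since $A-H$ is positive semidefinite of rank $k$, interlacing gives $\nu_A\le\nu_H\le\nu_A+k$.

Averaging over the seed and $P$ yields a fixed $P$ for which the conclusion holds with probability at least $0.9$. ∎

## C Proof of Theorem 5

We keep steps 1 and 3 of SpectralPGD. We replace step 2 by a procedure that learns $H$, most accurately on its low eigenspaces.

**Lemma 6.** *Let $P$ be an orthogonal projector of rank $p\ge1$, and put $\beta=(1+p/b)^{1/4}$. With $(2e^bd(1+\kappa)/\delta')^C$ queries, one can construct a function $Y$ such that, with probability at least $1-\delta'$,*

$$\|Y(u)-Hu\|\le4\beta\quad\text{for all unit vectors }u\text{ in the range of }P.$$

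*Proof.* Let $g\sim\mathcal N(0,1)$ and $\mu=\mathbb E[g\mid g\ge\sqrt b]\ge\sqrt b$. Integration by parts gives $\mathbb E[g^2\mid g\ge\sqrt b]=1+\sqrt b\,\mu\le2\mu^2$. Put $a=1/(\mu\beta)\le1$. Draw independent $z_1,\dots,z_M\sim\mathcal N(0,P)$ and set

$$Y(u)=\beta\cdot\operatorname{average}\{\hat h(az_j):\langle z_j,u\rangle\ge\sqrt b\},$$

where an empty average is zero. The oracle errors contribute at most $\beta$ to $Y(u)$.

Next consider the error-free map $h(y)=Hy+\phi(y)$. Write $z=gu+z_\perp$, where $z_\perp$ is symmetric and independent of $g$. Then $\beta\,\mathbb E[aHz\mid g\ge\sqrt b]=Hu$. By oddness, $\mathbb E\phi(az_\perp)=0$. By (6), $\|\phi(az)-\phi(az_\perp)\|\le a^2|g|\|z\|$. Cauchy–Schwarz therefore gives

$$\beta\,\big\|\mathbb E[\phi(az)\mid g\ge\sqrt b]\big\|\le\beta a^2\sqrt{2\mu^2(2\mu^2+p)}\le2\beta.$$

It remains to bound the sampling error. The maximal inequality for VC classes [16, Theorems 2.6.7 and 2.14.1] gives, for any fixed square-integrable real function $f$,

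$$\mathbb E\sup_{K}\Big|\frac1M\sum_jf(z_j)\mathbf 1_K(z_j)-\mathbb E f(z)\mathbf 1_K(z)\Big|\le C\|f\|_{L^2}\sqrt{d/M},$$

where $K$ ranges over half-spaces. Apply this to $f=1$ and to the $d$ coordinates of $h(az)$, each of which has $L^2$ norm at most $\kappa\sqrt d$. The conditioning events have probability at least $e^{-b}/3$.

By Markov's inequality, the stated polynomial number of samples therefore puts every empirical conditional mean of $h(az)$ within $1$ of its true value, with probability at least $1-\delta'$. This contributes at most another $\beta$. ∎

**The procedure.** Start from $\widehat H=0$. Let $\widehat P_s$ be the spectral projector of the current $\widehat H$ for $(-\infty,s]$. Apply Lemma 6, with fresh samples, to each of the at most $d$ distinct nonzero projectors $\widehat P_s$.

Suppose one of them has a unit vector $u$ in its range with $\|Y(u)-\widehat Hu\|>4\beta+1$. Replace $\widehat H$ by its Frobenius projection onto the convex set

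$$\{X=X^\top:\|Xu-Y(u)\|\le4\beta\},$$

and repeat. If there is no such $u$, submit a bottom unit eigenvector $v$ of $\widehat H$ to the acceptance test of Refine.

When the estimates are valid, the convex set contains $H$ and is at distance more than $1$ from $\widehat H$. Each update then decreases $\|\widehat H-H\|_F^2$ by at least $1$, so there are at most $d\kappa^2$ updates. We stop without accepting if this count is exceeded or the set is empty.

In round $j$, take $\delta'=\delta/(2j^2d(1+d\kappa^2))$. With probability at least $1-\delta/(2j^2)$ all estimates are valid, and the final matrix satisfies

$$\|(H-\widehat H)\widehat P_s\|\le\epsilon(s):=9\big(1+\nu_{\widehat H}(s)/b\big)^{1/4}\quad\text{for all }s. \tag{16}$$

**Correctness.** Assume (16), and suppose that $\Psi_b(H,\gamma)\le1/216$ and $\lambda_1(H)\le-\gamma$. We show that $v$ is accepted.

By (16) and the Courant–Fischer theorem, $\nu_{\widehat H}(s)\le\nu_H(s+\epsilon(s))$. For $s\ge\gamma$, the bound on $\Psi_b$ then gives $\epsilon(s)\le(s+\epsilon(s))/24$. Hence $\epsilon(s)\le s/12$.

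Let $x$ be a bottom unit eigenvector of $H$. Decompose it into $x_0=\widehat P_\gamma x$ and $x_i=(\widehat P_{2^i\gamma}-\widehat P_{2^{i-1}\gamma})x$ for $i\ge1$. Apply (16) to each cross term at the smaller of its two scales:

$$|x^\top(H-\widehat H)x|\le\frac\gamma{12}\sum_{i,l}2^{\min(i,l)}\|x_i\|\|x_l\|\le\frac\gamma2\sum_i2^i\|x_i\|^2.$$

The last step uses $2^{\min(i,l)}=2^{i/2}2^{l/2}2^{-|i-l|/2}$ and $\sum_{t\in\mathbb Z}2^{-|t|/2}<6$.

For $i\ge1$ we have $x_i^\top\widehat Hx_i\ge2^{i-1}\gamma\|x_i\|^2$, which absorbs the $i$-th error term. Therefore

$$-\gamma\ge x^\top Hx\ge x_0^\top\widehat Hx_0-\gamma/2,$$

and so $\lambda_1(\widehat H)\le-\gamma/2$. By (16), $v^\top Hv\le-\gamma/2+\gamma/12$. Since (1) gives $\gamma\ge216$, this is below $-19$, and $v$ is accepted.

The bound of $1+13G$ rounds and the gradient guarantee from Appendix A are unchanged. Summing the query counts and the failure probabilities over the rounds completes the proof. ∎
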